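# Sharp identification and optimal estimation with a binary instrument in a joint accelerated failure time model under dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effect of a confounded binary treatment on a dependently censored survival time, using a binary instrument that satisfies monotonicity. The treatment shifts the log survival time by $\alpha_T$ and the log censoring time by $\alpha_C$. The errors and their copula have no parametric form, and neither a control function nor a continuous covariate is used. We give the sharp identified set explicitly. It is a single point when the compliers' errors have lower tails that decay at least exponentially, are of different orders, and are rarely reached together. This covers a wide range of Gaussian laws, with no restriction on competing error laws. Without tail conditions, the difficulty is governed by $\delta=\alpha_C-\alpha_T$. Under rank and nondegeneracy conditions, for complier densities of smoothness $s\ge0$ and $|\delta|\le r$ with $r$ small, the minimax rate of estimation is $n^{-1/2}+r^{2+\min(s,1)}$. An explicit estimator attains this rate without smoothing. For Lipschitz densities it gives ordinary Wald inference whenever $\delta=o(n^{-1/6})$. For a class of smooth laws and $n^{-1/2}\ll\delta\ll n^{-1/6}$, we find the efficiency bound and the weight function that attains it. We also construct a confidence set that is valid for every error law and every sample size.

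**Keywords:** dependent censoring, instrumental variable, partial identification, minimax rate, competing risks.

## 1 Introduction

A randomized study of a duration often has two defects at once. Participants do not follow their assignment, so that the treatment is confounded. They also leave the study for reasons related to the outcome, so that the censoring is dependent. Crommen, Beyhum and Van Keilegom (2024) treat both defects in a joint linear model for the log survival time $T$ and the log censoring time $C$. They use a parametric control function and bivariate Gaussian errors, and they justify these restrictions by the nonidentification theorem of Tsiatis (1975).

This raises the question of how much is learned from the instrument and how much from the Gaussian assumption. We answer it in the setting of their application, where the treatment and the instrument are both binary. We keep their two structural equations, the validity of the instrument and the threshold model for treatment choice. We remove the control function and all parametric assumptions on the unobservables.

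### 1.1 Approach

The compliers fall into three groups: those whose event is observed under both treatments, those who are censored under both, and those whose censoring status is changed by the treatment. We call the last group *switchers*. A switcher reveals one error when treated and the other when untreated, and the two errors differ by at most $|\delta|$, where $\delta=\alpha_C-\alpha_T$.

Each candidate parameter implies two marginal distributions for the switchers. The candidate is compatible with the data exactly when these can be coupled within a strip. This gives the sharp identified set (Theorem 1). Under conditions on the lower tails of the true errors, the set is a single point (Theorem 2). For a large family of Gaussian errors, therefore, no other error law can explain the data with a different causal effect.

Identification from tails gives no uniform guarantee, so we next work without tail conditions, under a rank condition and for small $\delta$. With a bounded density, the switchers have mass $O(|\delta|)$, and their unobserved error is known up to $|\delta|$. The identified set then has diameter $O(\delta^2)$, and for a class of smooth laws we find its exact limiting shape (Theorem 3).

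Our estimator moves every observation to the treatment level $1/2$ and balances the result across the instrument arms. For Lipschitz densities this centering cancels the term of order $\delta^2$ and leaves an error of order $|\delta|^3$ (Theorem 4). No estimator does better in the minimax sense, however smooth the density is (Theorem 5). Theorem 6 gives an efficiency bound, and Theorem 7 a finite-sample confidence set. Small values of $\delta$ are of practical interest, since a trial is usually sized to detect effects of order $n^{-1/2}$.

### 1.2 Related literature

Much of the work on dependent censoring takes the copula to be known (Zheng and Klein, 1995) or parametric (Czado and Van Keilegom, 2023). Tedesco (2026) allows a nonparametric Archimedean copula, given a covariate that affects only the censoring. Heckman and Honoré (1989) and Lee and Lewbel (2013) leave the dependence unspecified but use continuous exogenous covariates. The use of early failures for identification appears in Heckman and Honoré (1989). In our Theorem 2, the tail conditions concern only the true law and are not imposed on its competitors.

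The instrumental variable model of Crommen et al. (2024) was extended to transformed Gaussian errors by Rutten et al. (2024). Crommen et al. (2025) study a Cox model for compliers, with a parametric copula and censoring law. Khan and Tamer (2009) leave the censoring unmodelled and obtain point identification under a support condition. Sakaguchi (2021) and Willems et al. (2025) obtain bounds for unmodelled censoring with exogenous regressors.

The closest work is that of Honoré and Lleras-Muney (2006). They introduced the distribution-free analysis of the same two-shift model for an exogenous binary regressor, and computed bounds for grouped durations by linear programming. Bond and Shaw (2006) bound general time transformations in competing risks. Condition (i) of Theorem 1 is a competing risks version of the density inequality of Honoré and Hu (2020) for sample selection. The reduction to compliers is due to Imbens and Rubin (1997), and the extremal properties of the quantile coupling are classical. To our knowledge, the explicit sharp set, its collapse to a point against unrestricted alternatives, the minimax rate and the efficiency bound are new, even under perfect compliance.

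### 1.3 Outline

Section 2 introduces the model. Section 3 treats identification, and Section 4 treats estimation and inference. Appendix A verifies two examples, Appendix B contains four lemmas, and Appendix C proves the theorems.

## 2 The model

### 2.1 Model specification

Let $W\in\{0,1\}$ be the instrument. Let $Z_0,Z_1\in\{0,1\}$ be the treatments taken under its two values, so that $Z=Z_W$. We observe $(Y,\Delta,Z,W)$, where $Y=\min(T,C)$, $\Delta=1(T\le C)$ and

$$T=Z\alpha_T+u_T,\qquad C=Z\alpha_C+u_C. \tag{1}$$

The parameter is $\theta=(\alpha_T,\alpha_C)^\top$. The following assumptions hold throughout.

**(A1)** $(u_T,u_C,Z_0,Z_1)$ is independent of $W$, and $p=\mathbb P(W=1)\in(0,1)$.

**(A2)** $Z_0\le Z_1$, and the compliers $\{Z_0<Z_1\}$ have positive probability.

A *structure* is a choice of $\theta$, $p$ and a law of $(u_T,u_C,Z_0,Z_1)$ satisfying these assumptions. The *identified set* $\Theta_I$ consists of the parameters of all structures that generate the observed law. When $W$ is completely randomized, baseline covariates are absorbed into the errors. When it is randomized given covariates, the results apply within strata.

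Our Gaussian benchmark is

$$Z=1(\pi_0+\pi_1W>\nu),\qquad u_j=\beta_j+\lambda_j\nu+\epsilon_j\quad(j=T,C), \tag{2}$$

where $\pi_1>0$, the variables $W$, $\nu$ and $(\epsilon_T,\epsilon_C)$ are independent, and the last pair is centered Gaussian with standard deviations $\sigma_T,\sigma_C$ and correlation $\rho$.

Crommen et al. (2024) write the generalized residual $V=\mathbb E[\nu\mid Z,W]$ in place of $\nu$ in the error equation. We use $\nu$ in order to retain (A1). Indeed, if $\lambda_T\neq0$ and $\lambda_TV+\epsilon_T$ is independent of $W$, then dividing characteristic functions shows that $V$ is independent of $W$. In the probit and logit models $Z=1(V<0)$, so the instrument would be irrelevant.

### 2.2 Useful distributions and definitions

Put $D=u_T-u_C$, so that $\Delta=1(D\le Z\delta)$. Write $\Delta_T=\Delta$, $\Delta_C=1-\Delta$ and
$$\langle X\rangle=\mathbb E[X\mid W=1]-\mathbb E[X\mid W=0].$$
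The *complier measure* is $\mu(\cdot)=\mathbb P((u_T,u_C)\in\cdot\,,\,Z_0<Z_1)$. Define the observable functions

$$F_{1j}(y)=\langle Z\Delta_j1(Y\le y)\rangle,\qquad F_{0j}(y)=-\langle(1-Z)\Delta_j1(Y\le y)\rangle.$$

The noncompliers cancel in these contrasts, so that

$$F_{zT}(y)=\mu(u_T+z\alpha_T\le y,\ D\le z\delta),\qquad F_{zC}(y)=\mu(u_C+z\alpha_C\le y,\ D>z\delta). \tag{3}$$

For a candidate $a=(a_T,a_C)^\top$, let $d=a_C-a_T$ and

$$N_T^a(y)=F_{1T}(y+a_T)-F_{0T}(y),\qquad N_C^a(y)=F_{0C}(y)-F_{1C}(y+a_C).$$

Both functions tend to $0$ at $-\infty$ and to $m=\langle\Delta\rangle$ at $+\infty$. Let $I_d=(\min(0,d),\max(0,d)]$. The switchers are the compliers with $D\in I_\delta$, and (3) gives

$$N_j^\theta(y)=\operatorname{sgn}(\delta)\,\mu(u_j\le y,\ D\in I_\delta),\qquad j=T,C. \tag{4}$$

Finally, fix a bounded weight function $\varphi:\mathbb R\to\mathbb R^2$ with bounded continuous first and second derivatives. Define the *midpoint residual* and its moment function by

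$$R(a)=Y-(Z-\tfrac12)(a_T\Delta_T+a_C\Delta_C),\qquad \Psi(a)=\langle\varphi(R(a))\rangle .$$

The matrix $J(a)=-\nabla\Psi(a)$ has columns $\langle(Z-\frac12)\Delta_j\varphi'(R(a))\rangle$ for $j=T,C$.

## 3 Model identification

### 3.1 The identified set

**Theorem 1.** *Under (A1)–(A2), $a\in\Theta_I$ if and only if:*

*(i) $N_T^a$ and $N_C^a$ are monotone;*

*(ii) $N_T^a(y)\le N_C^a(y)\le N_T^a(y+d)$ for all $y$;*

*(iii) when $m\ne0$, the quantile functions $q_T,q_C$ of $N_T^a/m$ and $N_C^a/m$ satisfy $q_T-q_C\neq\min(0,d)$ almost everywhere.*

Condition (iii) only records the convention that a tie counts as an event. If $m=0$, condition (i) forces $N_T^a=N_C^a=0$. Hence $\theta$ is point identified whenever the two arms have the same censoring rate and $F_{0T},F_{0C}$ are nonzero.

### 3.2 Point identification

Let $G_j(y)=\mu(u_j\le y)$ and $G(y)=\mu(u_T\le y,u_C\le y)$.

**(A3)** As $y\to-\infty$:

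- (a) $G_T(y)$ and $G_C(y)$ are positive and $O(e^{\kappa y})$ for some $\kappa>0$;
- (b) $G(y+c)=o(\min\{G_T(y),G_C(y)\})$ for every real $c$;
- (c) either $G_C(y+c)=o(G_T(y))$ for every real $c$, or $G_T(y+c)=o(G_C(y))$ for every real $c$.

**Theorem 2.** *If the true structure satisfies (A1)–(A3), then $\Theta_I=\{\theta\}$.*

The competing structures need only satisfy (A1)–(A2), and $\delta$ may have any size. Appendix A verifies (A3) in two cases.

1. Model (2) holds with $\sigma_T\ne\sigma_C$ and $-1<\rho<\min(\sigma_T/\sigma_C,\sigma_C/\sigma_T)$. These inequalities hold for the covariance matrix simulated by Crommen et al. (2024), and for the one they estimate.
2. Among compliers, the errors have a bounded copula density and $G_j(y)\asymp e^{k_jy}$, with $k_T\ne k_C$ both positive. This includes Weibull, gamma and log-logistic durations with different shape parameters.

### 3.3 Size of the identified set

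We now drop (A3). Let $f(v,x)$ denote the density of $(u_C,D)$ under $\mu$, and view $x\mapsto f(\cdot,x)$ as a map into $L^1(\mathbb R)$. Put $\|f\|_{(0)}=\sup_x\|f(\cdot,x)\|_1$. For $s=l+\vartheta$, with $l\ge0$ an integer and $\vartheta\in(0,1]$, put

$$\|f\|_{(s)}=\max_{i\le l}\sup_x\|\partial_x^if(\cdot,x)\|_1+\sup_{x\ne x'}\frac{\|\partial_x^lf(\cdot,x)-\partial_x^lf(\cdot,x')\|_1}{|x-x'|^{\vartheta}}.$$

Write $\bar s=\min(s,1)$ and fix $L\ge2$. The class $\mathcal M(s,r)$ consists of the structures with $|\delta|\le r$ that satisfy the following conditions.

**(A4)** $p\in[1/L,1-1/L]$, and each of $F_{0T},F_{0C}$ puts mass at least $1/L$ on $[-L,L]$.

**(A5)** $J(\theta)$ is invertible and $\|J(\theta)^{-1}\|\le L$.

**(A6)** The density $f$ exists and $\|f\|_{(s)}\le L$.

Assumption (A5) is the rank condition. At $\delta=0$, some $\varphi$ makes $J(\theta)$ invertible exactly when $F_{0T}$ and $F_{0C}$ are not proportional. In words, the compliers' observed event times and observed censoring times must have different distributions.

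For exact calculations we use a family of smooth laws. Let $k(v)=e^{-|v|}$. Call an infinitely differentiable function of $v$, or of $(v,x)$, *tame* if it and each of its derivatives is bounded by a constant times $k(v)$. Call $\mu$ *regular* if $f$ is tame, vanishes for $|x|\ge3$, and is at least a positive multiple of $k(v)$ for $|x|\le2$. In that case the functions

$$f_T(y)=\int_{-3}^0f(y-x,x)\,dx,\qquad f_C(y)=\int_0^3f(y,x)\,dx,\qquad f_D(y)=f(y,0)$$

are tame and bounded below by a positive multiple of $k$. The first two are the densities of $F_{0T}$ and $F_{0C}$. Regular laws have dependent tails and do not satisfy (A3).

**Theorem 3.** *(i) If $\varphi'$ is integrable, there are $r_0,K>0$, depending only on $\varphi$ and $L$, such that $\operatorname{diam}\Theta_I\le K\delta^2$ whenever the true structure lies in $\mathcal M(0,r_0)$.*

*(ii) Fix a regular $\mu$ and let $\delta\downarrow0$. If $f_T$ and $f_C$ are not proportional, then, in Hausdorff distance,*

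$$\frac{\Theta_I-\theta}{\delta^2}\ \longrightarrow\ \Big\{b\in\mathbb R^2:\ |b_Tf_T(y)+b_Cf_C(y)|\le\tfrac12f_D(y)\ \text{ for all }y\Big\}.$$

*If they are proportional, then $\delta^{-2}\operatorname{diam}\Theta_I\to\infty$.*

The last statement shows that a rank condition cannot be avoided.

## 4 Estimation and inference

### 4.1 Estimation of the causal effects

We observe $n$ independent copies of $(Y,\Delta,Z,W)$, of which $n_w$ have $W=w$. A hat on $F$, $N$, $\Psi$ or $J$ means that $\langle\cdot\rangle$ is replaced by the difference of the two sample means.

For $j=T,C$, let $\theta^{(0)}_j$ minimize $\|\hat N_j^a\|_\infty$ over $a_j$. The *midpoint estimator* $\hat\theta=\theta^{(2)}$ is the result of two Newton steps,

$$\theta^{(i+1)}=\theta^{(i)}+\hat J(\theta^{(i)})^{-1}\hat\Psi(\theta^{(i)}),\qquad i=0,1.$$

We set $\hat\theta=0$ if a step is undefined. With $\hat V_w$ the sample covariance matrix of $\varphi(R(\hat\theta))$ in arm $w$, let

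$$\hat\Sigma=\hat J(\hat\theta)^{-1}\big(\hat V_0/n_0+\hat V_1/n_1\big)\hat J(\hat\theta)^{-\top}.$$

### 4.2 Rate of convergence and asymptotic normality

**Theorem 4.** *There is an $r_0>0$, depending only on $\varphi$ and $L$, such that for every $s\geq0$, uniformly over $\mathcal M(s,r_0)$,*

$$\hat\theta-\theta=J(\theta)^{-1}\{\hat\Psi(\theta)-\Psi(\theta)\}+O_p\big(n^{-1}+|\delta|^{2+\bar s}\big)=O_p\big(n^{-1/2}+|\delta|^{2+\bar s}\big).$$

*Consider a sequence in this class with $\sqrt n\,|\delta|^{2+\bar s}\to0$, along which the eigenvalues of $\operatorname{Var}\{\varphi(R(\theta))\mid W=w\}$, $w=0,1$, are bounded away from zero. Then $\hat\Sigma^{-1/2}(\hat\theta-\theta)$ converges in law to a standard bivariate normal vector.*

Only the difference $\delta$ has to be small, not the effects themselves.

By comparison, treating the censoring as independent generally causes an error of first order. Suppose that $\alpha_T=0$ and $\mu$ is regular, and put $S_0(y)=\mu(u_T>y,u_C>y)$. By Lemma 4, the treatment changes the compliers' cause-specific hazard of $T$ by $\delta(f_DS_0-f_Tf_C)/S_0^2+o(\delta)$, although it has no effect on $T$.

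The identity behind Theorem 4 also gives a simple numerical check. If $Y$ is integrable, the proof of Lemma 1 with $\varphi(y)=y$ shows that the Wald ratio $\langle Y\rangle/\langle Z\rangle$ is within $|m\delta|/(2\langle Z\rangle)$ of an average of $\alpha_T$ and $\alpha_C$ with observable weights. For their job training data, Crommen et al. (2024) report figures corresponding to $m\approx0.04$, $\langle Z\rangle\approx0.57$ and $\delta\approx0.40$. At these values the bound is about $0.014$. It concerns one moment equation, and its consequence for $\alpha_T$ also depends on $J(\theta)^{-1}$.

### 4.3 Optimality

**Theorem 5.** *Let $s\ge0$.*

*(i) For every regular $\mu$ there are $c_0,K>0$ with the following property. For all $c\in(0,c_0]$ and $\delta\in(0,1]$, a structure with complier measure $\mu$ and parameter $(0,\delta)$ generates the same observed law as a structure with parameter $(0,\delta)+c\delta^{2+\bar s}(1,1)$, whose complier density $\tilde f$ satisfies $\|\tilde f-f\|_{(s)}\le Kc$.*

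*(ii) Suppose that the components of $\varphi'$ are linearly independent and that $L$ is large enough. There are $c,r_0>0$ such that, for all $n\ge1$ and $r\in(0,r_0]$,*

$$\inf_{\tilde\alpha}\ \sup_{\mathcal M(s,r)}\ \mathbb P\Big(|\tilde\alpha-\alpha_T|\ge c\,(n^{-1/2}+r^{2+\bar s})\Big)\ge\frac14,$$

*where the infimum is over all estimators.*

Theorems 4 and 5 determine the minimax rate, and the midpoint estimator attains it without knowledge of $s$ or $r$. For every $s\ge1$, uniform root-$n$ estimation over $\mathcal M(s,r_n)$ is thus possible if and only if $r_n=O(n^{-1/6})$.

We next determine the best asymptotic variance. Fix $p$ and a regular $\mu$ for which $f_T$ and $f_C$ are not proportional. Let the never-takers and the always-takers have fixed tame subdensities $b_{0j}$ and $b_{1j}$ for $Y$ on $\{\Delta_j=1\}$, each weighted by the share of that group. Put

$$g_j=f_j+b_{0j}+b_{1j},\quad g=g_T+g_C,\quad \varphi^*=-\frac{(f_T',f_C')^\top}{g},\quad \mathcal I=p(1-p)\int\varphi^*\varphi^{*\top}g .$$

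Let $P_{n,0}$ be this structure with parameter $\theta_n=(0,\delta_n)^\top$.

**Theorem 6.** *In this setting, let $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$. For every $h\in\mathbb R^2$ and all large $n$ there is a structure $P_{n,h}$ with parameter $\theta_n+h/\sqrt n$, whose complier density converges to $f$ in every norm $\|\cdot\|_{(s)}$, such that the following statements hold.*

*(i) Suppose that, for an estimator $\tilde\theta$, $\sqrt n(\tilde\theta-\theta_n)-h$ has the same limit law under $P_{n,h}$ for all $h$. Then this law is the convolution of $N(0,\mathcal I^{-1})$ with another law.*

*(ii) If also $\sqrt n\,\delta_n^3\to0$, then the midpoint estimator with $\varphi=\varphi^*$ has the limit law $N(0,\mathcal I^{-1})$ under every $P_{n,h}$.*

The weight $\varphi^*$ depends on the unknown law. It can be taken from a fixed working model, since Theorem 4 does not require the weight to be optimal.

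### 4.4 A finite-sample confidence set

Let $\Theta(\varepsilon)$ be the set of $a$ for which each $N_j^a$ is uniformly within $\varepsilon$ of a monotone function and

$$N_T^a(y)-\varepsilon\le N_C^a(y)\le N_T^a(y+d)+\varepsilon\quad\text{for all }y.$$

Define $\hat\Theta(\varepsilon)$ in the same way from $\hat N_j^a$. For $\gamma\in(0,1)$, put

$$\varepsilon_n=\sum_{w=0}^1\sqrt{\frac{\log(16/\gamma)}{2n_w}},\qquad \mathcal C_n=\hat\Theta(4\varepsilon_n),$$

with $\mathcal C_n=\mathbb R^2$ if an arm is empty.

**Theorem 7.** *(i) Under (A1)–(A2), for every $n$, there is an event of probability at least $1-\gamma$ on which $\Theta_I\subset\mathcal C_n$.*

*(ii) If $\varphi'$ is integrable, there are $r_0,K>0$, depending only on $\varphi$ and $L$, such that on this event $\operatorname{diam}\mathcal C_n\le K(\varepsilon_n+\delta^2)$, provided that $8\varepsilon_n\le r_0$ and the true structure lies in $\mathcal M(0,r_0)$.*

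*(iii) Under (A1)–(A3), for any fixed $\delta$, $\sup_{a\in\mathcal C_n}\|a-\theta\|\to0$ in probability, with $\sup\emptyset=0$.*

The term $\delta^2$ cannot be removed. By Theorem 5(i) with $s=0$, when $\mu$ is regular and $\theta=(0,\delta)$, any confidence set valid under (A1)–(A2) has diameter at least $c_0\delta^2$ with probability at least $1-2\gamma$.

## Future research

All our results rely on the constant shifts in (1), including the shift of the censoring time. We have not determined the best rate under (A3) for fixed $\delta$, and we have not shown that estimating $\varphi^*$ from the data preserves efficiency. The finite-sample behavior of the midpoint estimator also remains to be studied by simulation.

## Appendix A. Examples of Assumption (A3)

In model (2), the compliers have $\nu\in[\pi_0,\pi_0+\pi_1)$, so $u_j-\epsilon_j$ is bounded for them. Hence $\log G_j(y)=-y^2/(2\sigma_j^2)+O(|y|)$, which gives (a) and (c).

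The variance of $w\epsilon_T+(1-w)\epsilon_C$ is convex in $w$. Its derivative is $2(\rho\sigma_T\sigma_C-\sigma_C^2)<0$ at $w=0$ and $2(\sigma_T^2-\rho\sigma_T\sigma_C)>0$ at $w=1$. Its minimum $\sigma^2$ over $[0,1]$ is therefore smaller than both $\sigma_T^2$ and $\sigma_C^2$. Since $G(y)\le\mu(wu_T+(1-w)u_C\le y)$, we get $\log G(y)\le-y^2/(2\sigma^2)+O(|y|)$, which gives (b).

In the second example, (a) and (c) are immediate. The bounded copula density gives $G=O(G_TG_C)$, which implies (b).

## Appendix B. Technical lemmas

The constant $K$ may change from line to line. In Lemmas 1–3 it depends only on $\varphi$ and $L$.

**Lemma 1.** *We have $\|\Psi(\theta)\|\le\|\varphi'\|_\infty|m\delta|/2$. If (A6) holds and $|\delta|\le1$, then $|m|\le L|\delta|$ and $\|\Psi(\theta)\|\le K|\delta|^{2+\bar s}$.*

*Proof.* On $\{\Delta_j=1\}$ we have $R(\theta)=u_j+\alpha_j/2$, whatever the treatment. The instrument therefore changes $R(\theta)$ only for the switchers, and

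$$\Psi(\theta)=\operatorname{sgn}(\delta)\int_{\{D\in I_\delta\}}\{\varphi(u_T+\alpha_T/2)-\varphi(u_C+\alpha_C/2)\}\,d\mu .$$

The two arguments of $\varphi$ differ by $D-\delta/2$, which has modulus at most $|\delta|/2$ when $D\in I_\delta$. Moreover, $|m|=\mu(D\in I_\delta)$, which is at most $L|\delta|$ under (A6). This proves the first two bounds and the case $s=0$.

For $s>0$, Taylor's formula gives

$$\operatorname{sgn}(\delta)\Psi(\theta)=\int_{-|\delta|/2}^{|\delta|/2}x\int\varphi'(v+\alpha_C/2)\,f(v,\delta/2+x)\,dv\,dx+O(|\delta|^3).$$

Since $x$ integrates to zero, we may replace $f(v,\delta/2+x)$ by $f(v,\delta/2+x)-f(v,\delta/2)$. The inner integral is then at most $L\|\varphi'\|_\infty|x|^{\bar s}$ in norm, and the result follows. ∎

**Lemma 2.** *Under (A4), $\min(|a_j-\alpha_j|,1)\le L(2L+1)(\|N_j^a\|_\infty+|m|)$ for every $a$ and $j=T,C$.*

*Proof.* By (4), $\|N_j^\theta\|_\infty=|m|$. Hence

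$$|F_{0j}(y-a_j)-F_{0j}(y-\alpha_j)|=|N_j^a(y-a_j)-N_j^\theta(y-\alpha_j)|\le\|N_j^a\|_\infty+|m|.$$

Put $\eta=\min(|a_j-\alpha_j|,1)$. By monotonicity, $F_{0j}(y+\eta)-F_{0j}(y)$ obeys the same bound. By Fubini's theorem and (A4), its integral over $[-L-1,L]$ is at least $\eta/L$. ∎

**Lemma 3.** *If $\varphi'$ is integrable, there is an $r_0>0$ such that $\|a-\theta\|\le K(\delta^2+\varepsilon)$ for all structures in $\mathcal M(0,r_0)$, all $\varepsilon\in[0,r_0]$ and all $a\in\Theta(\varepsilon)$.*

*Proof.* A function with limits $0$ and $m$ that is within $\varepsilon$ of a monotone function is bounded by $|m|+2\varepsilon$. For small $r_0$, Lemmas 1 and 2 therefore give

$$\|a-\theta\|+|d|\le K(|\delta|+\varepsilon). \tag{5}$$

A change of variable and an integration by parts give

$$\begin{aligned}\Psi(a)&=\int\varphi(y+a_T/2)\,dN_T^a(y)-\int\varphi(y+a_C/2)\,dN_C^a(y)\\&=\int\varphi'(y+a_C/2)\{N_C^a(y)-N_T^a(y+d/2)\}\,dy.\end{aligned}$$

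Let $M$ be a monotone function within $\varepsilon$ of $N_T^a$. By the definition of $\Theta(\varepsilon)$, the term in braces is at most $|M(y+d)-M(y)|+3\varepsilon$ in modulus. Also, $\int|M(y+d)-M(y)|\,dy\le|d|(|m|+2\varepsilon)$. Thus

$$\|\Psi(a)\|\le\|\varphi'\|_\infty|d|(|m|+2\varepsilon)+3\varepsilon\|\varphi'\|_1\le K(\delta^2+\varepsilon).$$

Finally, $J(\theta)(a-\theta)=\Psi(\theta)-\Psi(a)+O(\|a-\theta\|^2)$. The claim follows from (A5), Lemma 1 and (5). ∎

From now on, $(t,v)$ denotes a value of $(u_T,u_C)$, and $x=t-v$. The symbols $\partial_1,\partial_2$ denote derivatives in the coordinates $(t,v)$.

**Lemma 4.** *Let $\mu$ be regular and $S(t,v)=\mu(u_T>t,u_C>v)$. Then $\nabla S$ is tame on $|x|\le2$. Let $E$ be tame and vanish for $|x|\ge2$, and add $\partial_1\partial_2E$ to the density of $\mu$. Under the parameter $a$, the resulting functions (3) have densities*

$$\big(F_{zT}'(y),F_{zC}'(y)\big)=-\nabla(S+E)(y-za_T,\ y-za_C).$$

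*Proof.* We have $-\partial_1S(t,v)=\int_{-3}^{x}f(t-x',x')\,dx'$ and $-\partial_2S(t,v)=\int_x^3f(v,x')\,dx'$, which gives tameness. The density $F'_{zT}(y)$ is the integral of the joint density over the ray $\{t=y-za_T,\ v\ge y-za_C\}$. The joint density is $\partial_1\partial_2(S+E)$, and $\partial_1(S+E)$ vanishes far along this ray. The argument for $F_{zC}$ is symmetric. ∎

## Appendix C. Proofs of theorems

### Proof of Theorem 1

The observed law determines, and is determined by, $p$, the four functions $F_{zj}$, and the subdistributions of $(Y,\Delta)$ for the never-takers and always-takers. These last two can be reproduced under any $a$: set the observed time equal to $Y$ and the other time equal to $Y+1$, and solve (1) for the errors. Hence $a\in\Theta_I$ if and only if (3) holds with parameter $a$ for some measure $\mu$.

*Necessity.* Suppose that such a measure exists. Then (4) holds with $(a,d)$ in place of $(\theta,\delta)$, which gives (i). The switchers satisfy $u_C<u_T\le u_C+d$ if $d>0$, and $u_C+d<u_T\le u_C$ if $d<0$. In both cases (4) gives (ii). If $d=0$, both functions vanish.

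For (iii), let $m\ne0$ and $l=\min(0,d)$. Under the normalized law of the switchers, put $X=u_T-l$ and $X'=u_C$, so that $X>X'$. For $\varepsilon>0$,

$$\begin{aligned}\int_0^1(q_C+l+\varepsilon-q_T)_+&=\int\{\mathbb P(X\le y)-\mathbb P(X'+\varepsilon\le y)\}_+\,dy\\&\le\int\mathbb P(X\le y<X'+\varepsilon)\,dy\ \le\ \varepsilon\,\mathbb P(X-X'<\varepsilon).\end{aligned}$$

The set $\{q_T-q_C\le l\}$ thus has Lebesgue measure at most $\mathbb P(X-X'<\varepsilon)$, which tends to zero with $\varepsilon$.

*Sufficiency.* Assume (i)–(iii). If $m=0$, then $N_T^a=N_C^a=0$, and we set $\mu_S=0$. Otherwise, (i) makes each $N_j^a/m$ a distribution function. Condition (ii) gives $q_C\le q_T\le q_C+d$ if $m>0$, and $q_C+d\le q_T\le q_C$ if $m<0$. With (iii), it follows that $d$ has the sign of $m$ and that $q_T-q_C\in I_d$ almost everywhere. Let $\mu_S$ be $|m|$ times the law of $(q_T(U),q_C(U))$, with $U$ uniform on $(0,1)$.

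Let $z=1(m<0)$ and $z'=1-z$. Define $\mu_T$ by giving $u_T$ the distribution function $F_{zT}(\cdot+za_T)$ and setting $u_C=u_T+|d|+1$. Define $\mu_C$ by giving $u_C$ the distribution function $F_{z'C}(\cdot+z'a_C)$ and setting $u_T=u_C+|d|+1$.

Under the parameter $a$, the units of $\mu_T$ are never censored and those of $\mu_C$ are always censored. The units of $\mu_S$ are censored under treatment $z$ and not under $z'$. The measure $\mu_T+\mu_C+\mu_S$ therefore reproduces $F_{zT}$ and $F_{z'C}$. It also reproduces the other two functions, because the marginals of $\mu_S$ are $|N_T^a|$ and $|N_C^a|$, and

$$F_{z'T}(y+z'a_T)=F_{zT}(y+za_T)+|N_T^a(y)|,\qquad F_{zC}(y+za_C)=F_{z'C}(y+z'a_C)+|N_C^a(y)|.$$

This completes the proof. ∎

### Proof of Theorem 2

We prove the stronger statement that $\Theta(0)=\{\theta\}$. Let $a=\theta+\eta\in\Theta(0)$. Conditions (i) and (ii) of Theorem 1 imply

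$$|N_T^a(y)|\le|N_C^a(y+|d|)|,\qquad|N_C^a(y)|\le|N_T^a(y+|d|)|. \tag{6}$$

Indeed, both functions vanish if $m=0$, and otherwise $|q_T-q_C|\le|d|$.

By (3), $0\le G_j(y)-F_{zj}(y+z\alpha_j)\le G(y+|\delta|)$. Hence, for some $c$, we have $|N_j^a(y)|\le G_j(y+c)$ and

$$|N_j^a(y)|=|G_j(y+\eta_j)-G_j(y)|+O(G(y+c)). \tag{7}$$

We claim that $N_j^a(y)=o(G_j(y))$ as $y\to-\infty$ implies $\eta_j=0$. By (7) and (A3)(b), it implies $G_j(y+\eta_j)/G_j(y)\to1$. If $\eta_j\ne0$, then $\log G_j(-i|\eta_j|)=o(i)$ as the integer $i$ tends to infinity. This contradicts (A3)(a).

Suppose that the first alternative in (A3)(c) holds. By (6), $|N_T^a(y)|\le G_C(y+|d|+c)=o(G_T(y))$, so $\eta_T=0$. Now (7) gives $N_T^a(y)=O(G(y+c))$. By (6) and (A3)(b), $N_C^a(y)=o(G_C(y))$, so $\eta_C=0$. The other alternative is symmetric. ∎

### Proof of Theorem 3

Part (i) is Lemma 3 with $\varepsilon=0$.

For (ii), we may take $\theta=(0,\delta)$, since adding a constant to both effects translates $\Theta_I$. Let $a=\theta+\delta^2b$, so that $d=\delta+O(\delta^2)$. All remainders below are uniform in $y$ and in $b$ in a bounded set.

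By Lemma 4, $F_{1j}(\cdot+\alpha_j)$ has first derivative $f_j+O(\delta k)$ and second derivative $O(k)$. By (4), $N_j^\theta$ has derivative $\delta f_D+O(\delta^2k)$, and hence so does $N_j^a$. For small $\delta$, both $N_j^a$ are therefore continuous and strictly increasing, and

$$N_T^a(y+d)-N_T^a(y)=\delta^2f_D(y)+O(\delta^3k(y)).$$

Furthermore,
$$N_C^\theta(y)-N_T^\theta(y)=\int_0^\delta\int_{y-x}^yf(v,x)\,dv\,dx=\tfrac12\delta^2f_D(y)+O(\delta^3k(y)),$$
so that

$$N_C^a(y)-N_T^a(y)=\delta^2\{\tfrac12f_D(y)-b_Tf_T(y)-b_Cf_C(y)\}+O(\delta^3k(y)).$$

Put $\|b\|_*=\sup_y|b_Tf_T+b_Cf_C|/f_D$, and recall that $k=O(f_D)$. For a suitable $K$, both inequalities in Theorem 1(ii) are strict when $\|b\|_*\le\frac12-K\delta$. Then $q_T>q_C$, and so $a\in\Theta_I$. When $\|b\|_*>\frac12+K\delta$, one of the inequalities fails.

If $f_T$ and $f_C$ are not proportional, $\|\cdot\|_*$ is a norm. Moreover, part (i) applies with $\varphi'=(f_T,f_C)^\top$, because $J(\theta)$ then converges to the Gram matrix of $f_T$ and $f_C$. The rescaled sets are thus uniformly bounded, and Hausdorff convergence follows.

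If $f_T$ and $f_C$ are proportional, $\|\cdot\|_*$ vanishes on a line. Every point of this line eventually belongs to the rescaled set. ∎

### Proof of Theorem 4

We use the inequality of Massart (1990): an empirical distribution function based on $n$ independent, identically distributed observations deviates from its mean by more than $t$ in supremum norm with probability at most $2e^{-2nt^2}$. It applies to a subdistribution function after the remaining mass is placed at $+\infty$.

Applying it within each arm gives $e_n:=\max_{z,j}\|\hat F_{zj}-F_{zj}\|_\infty=O_p(n^{-1/2})$. Since $\varphi$ and $\varphi'$ are bounded, $\hat\Psi(\theta)-\Psi(\theta)$ and $\hat J(\theta)-J(\theta)$ are also $O_p(n^{-1/2})$. All these bounds are uniform over the class.

By the definition of $\theta^{(0)}$,
$$\|N_j^{\theta^{(0)}}\|_\infty\le\|\hat N_j^\theta\|_\infty+2e_n\le|m|+4e_n.$$
Lemmas 1 and 2 give $\|\theta^{(0)}-\theta\|\le K(|\delta|+e_n)$ whenever $|\delta|+e_n$ is small.

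The map $\hat J$ is Lipschitz, with a constant that depends only on $\varphi$. With probability tending to one, we thus have $\|\hat J(a)^{-1}\|\le2L$ on a ball of fixed radius around $\theta$. On this ball, Taylor's formula gives

$$a+\hat J(a)^{-1}\hat\Psi(a)-\theta=\hat J(a)^{-1}\hat\Psi(\theta)+O(\|a-\theta\|^2).$$

For small $r_0$ this applies to $\theta^{(0)}$. With Lemma 1 it yields $\|\theta^{(1)}-\theta\|\le K\delta^2+O_p(n^{-1/2})$. It then applies to $\theta^{(1)}$ and yields

$$\hat\theta-\theta=J(\theta)^{-1}\hat\Psi(\theta)+O_p(\delta^4+n^{-1}).$$

The expansion follows from Lemma 1.

For the last statement, pass to a subsequence along which $p$, $J(\theta)$ and the two covariance matrices converge. The remainder in the expansion is $o_p(n^{-1/2})$. Given the instruments, the leading term is a sum of independent centered terms, each of order $1/\min(n_0,n_1)$, so the Lindeberg theorem applies. Since $\varphi$ and $\varphi'$ are bounded and Lipschitz, $n\hat\Sigma$ converges in probability to the nonsingular limiting covariance matrix. ∎

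### Proof of Theorem 5

*(i)* Let $\eta=c\delta^{2+\bar s}$ with $c\le1$. We first choose a smooth function $\zeta$, supported in $[-2,2]$, such that

$$\zeta(0)=\zeta'(0)=\zeta'(\delta)=0,\qquad\zeta(\delta)=\eta,$$

and such that $\zeta,\zeta',\zeta''$ have Hölder norms of order $s$ at most $Kc$, uniformly in $\delta\in(0,1]$.

- If $s<1$, take $\zeta(x)=\eta\chi(x/\delta)$, where $\chi$ is smooth and supported in $[0,2]$, with $\chi(1)=1$ and $\chi'(1)=0$.
- If $s\ge1$, take $\zeta(x)=c(3\delta x^2-2x^3)\omega_0(x)$, where $\omega_0$ is smooth, supported in $[-2,2]$ and equal to one on $[-1,1]$.

Put $E(t,v)=\zeta(t-v)H(t,v)$, where

$$H(t,v)=\frac{S(t+\eta,v+\eta)-S(t,v)}{\eta}=\int_0^1(\partial_1S+\partial_2S)(t+w\eta,v+w\eta)\,dw .$$

By Lemma 4, $H$ is tame on $|x|\le2$, uniformly in $\eta$. Since

$$\partial_1\partial_2E=-\zeta''H+\zeta'(\partial_2H-\partial_1H)+\zeta\,\partial_1\partial_2H,$$

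we have $|\partial_1\partial_2E|\le Kc\,k(v)1(|x|\le2)$ and $\|\partial_1\partial_2E\|_{(s)}\le Kc$. Hence $\tilde f=f+\partial_1\partial_2E$ is nonnegative for small $c$.

On the line $x=0$ we have $\nabla E=0$. On the line $x=\delta$ we have $\nabla E=\eta\nabla H$, and so

$$\nabla(S+E)(y-\eta,\ y-\delta-\eta)=\nabla S(y,\ y-\delta).$$

By Lemma 4, $\tilde f$ with parameter $(\eta,\delta+\eta)$ gives the same four functions $F_{zj}$ as $f$ with parameter $(0,\delta)$. In particular, the two densities have the same mass. The noncompliers are matched as in the proof of Theorem 1.

*(ii)* Let $p=1/2$ and let everyone be a complier. Choose $t_1,t_2$ such that $\varphi'(t_1)$ and $\varphi'(t_2)$ are linearly independent. Let $\mu$ be a mixture of three smooth laws. The first has a small weight, and its density is a logistic density in $v$ times a density in $x$ that is supported in $[-3,3]$ and positive on $[-2,2]$. The other two have equal weights and are supported in small neighborhoods of $(u_T,D)=(t_1,-1)$ and $(u_C,D)=(t_2,1)$.

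Then $\mu$ is regular. At $\theta=0$, the matrix $J(\theta)$ is close to $\frac12(\varphi'(t_1),\varphi'(t_2))$ and hence invertible. By continuity, for large $L$ and small $r$, both structures in (i) with $\delta=r$ belong to $\mathcal M(s,r)$. They have the same observed law. Under one of them, any estimator therefore errs by at least $c_0r^{2+\bar s}/2$ with probability at least $1/2$.

Next, keep $\mu$ and compare the parameters $(0,0)$ and $(\tau,\tau)$, where $\tau=c_1/\sqrt n$. Both structures are in the class for small $c_1$. Since $f_j(y-\tau)/f_j(y)=1+O(\tau)$ uniformly, the chi-square divergence between the two sample laws is at most $(1+K\tau^2)^n-1$. For small $c_1$, their total variation distance is thus at most $1/2$. Under one of them, any estimator errs by at least $\tau/2$ with probability at least $1/4$. The larger of the two separations gives the result. ∎

### Proof of Theorem 6

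The function $\varphi^*$ and all its derivatives are bounded, and $\int\varphi^*g=0$. The matrix $\mathcal I$ is invertible, because a linear relation between $f_T'$ and $f_C'$ would make $f_T$ and $f_C$ proportional.

Put $\tau=n^{-1/2}$ and $\phi=h^\top\varphi^*$, and define the tame functions

$$\xi_j=-\phi\,(pf_j+b_{0j}),\qquad\psi=(h_C-h_T)f_D-h_Tf_T'-\phi g_T .$$

Let $\omega$ be a smooth probability density supported in $(1,2)$. With $\omega_0$ as in the previous proof, let

$$E_n(t,v)=\frac{\tau}{2\delta_n}\,x^2\omega_0(x)\psi(v).$$

Define $P_{n,h}$ by the parameter $\theta_n+\tau h$ and the following ingredients:

- the never-takers have observed subdensities $b_{0j}\{1+\tau(1-p)\phi\}$;
- the always-takers have observed subdensities $b_{1j}(1-\tau p\phi)$;
- the compliers have density $f+\tau\xi_T(t)\omega(-x)+\tau\xi_C(v)\omega(x)+\partial_1\partial_2E_n$.

Since $\tau/\delta_n\to0$, these functions are nonnegative for large $n$, and the last one converges to $f$ in every norm $\|\cdot\|_{(s)}$. As $\nabla E_n=0$ on $x=0$, the term involving $E_n$ changes neither the $F_{0j}$ nor the total mass. The other terms change the mass by $-\tau p\int\phi g=0$. Thus $P_{n,h}$ is a structure.

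The density of $F_{0j}$ is now $f_j+\tau\xi_j$. In each of the three cells $(W,Z)\ne(1,1)$, the observed subdensities are therefore multiplied by exactly $1+\tau(W-p)\phi$.

For the treated compliers, apply Lemma 4 on the line $x=\delta_n+\tau(h_C-h_T)=\delta_n(1+o(1))$. On the diagonal we have $\partial_1\partial_2S=f_D$, $\partial_1^2S=-f_T'-f_D$ and $\partial_2^2S=-f_C'-f_D$. Up to terms $o(\tau)k$, the densities of $F_{1T}$ and $F_{1C}$ thus change by

$$\tau\{\xi_T-h_Tf_T'+(h_C-h_T)f_D-\psi\}\quad\text{and}\quad\tau\{\xi_C-h_Cf_C'-(h_C-h_T)f_D+\psi\}.$$

Since $\phi g=-h_Tf_T'-h_Cf_C'$, these changes equal $\tau(\xi_j+\phi g_j)$. After adding the always-takers, the change in the cell $(1,1)$ is $\tau(1-p)\phi(f_j+b_{1j})+o(\tau)k$. The subdensity in this cell under $P_{n,0}$ is $f_j+b_{1j}+O(\delta_nk)$, which is bounded below by a positive multiple of $k$.

The likelihood ratio of one observation is therefore $1+\ell_n$, where $\ell_n$ has mean zero under $P_{n,0}$ and, uniformly,
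$$\ell_n=\tau(W-p)h^\top\varphi^*(Y)+o(\tau).$$
The law of $(W,Y)$ converges in total variation to a product law in which $Y$ has density $g$. Expanding the logarithm, the log likelihood ratio of the sample is

$$h^\top U_n-\tfrac12h^\top\mathcal Ih+o_p(1),\qquad U_n\xrightarrow{d}N(0,\mathcal I),$$

where $U_n$ is $\tau$ times the centered sum of the $(W_i-p)\varphi^*(Y_i)$. The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) states that, under such an expansion, any limit law of $\sqrt n(\tilde\theta-\theta_n)-h$ that does not depend on $h$ has $N(0,\mathcal I^{-1})$ as a convolution factor. This is (i).

For (ii), take $\varphi=\varphi^*$ and put $A=\int\varphi^*\varphi^{*\top}g$. Under $P_{n,h}$, the columns of $J(\theta)$ converge to $\int(\varphi^*)'f_j=-\int\varphi^*f_j'$, so that $J(\theta)\to A$. Both conditional covariance matrices of $\varphi^*(R(\theta))$ also converge to $A$. For large $L$ and $n$, the structures lie in $\mathcal M(1,r_0)$, and Theorem 4 applies. The limiting covariance matrix is $\{p^{-1}+(1-p)^{-1}\}A^{-1}=\mathcal I^{-1}$. ∎

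### Proof of Theorem 7

The functions $\hat F_{zj}$ are differences of eight empirical subdistribution functions, four in each arm. Conditionally on the instruments, Massart's inequality and a union bound give $e_n\le\varepsilon_n$ with probability at least $1-\gamma$. Since $\|\hat N_j^a-N_j^a\|_\infty\le2e_n$ for all $a$, on this event

$$\Theta_I\subset\Theta(0)\subset\mathcal C_n\subset\Theta(8\varepsilon_n).$$

This proves (i), and (ii) follows from Lemma 3.

For (iii), note that $\mathcal C_n\subset\Theta(4\varepsilon_n+4e_n)$ whenever both arms are nonempty. It suffices to show that $a_i\to\theta$ for any sequence $a_i\in\Theta(t_i)$ with $t_i\to0$.

Under (A3), all four $F_{zj}$ are nonzero, since $F_{zj}(y+z\alpha_j)\ge G_j(y)-G(y+|\delta|)$. Suppose that coordinate $j$ of $a_i$ diverges along a subsequence. Then $N_j^{a_i}$ rises on one interval and falls on another, by amounts bounded away from zero. This is impossible for a function within $t_i$ of a monotone one, so the sequence is bounded.

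Let $a$ be a limit point. Along a subsequence, $N_j^{a_i}(y)\to N_j^a(y)$ and $N_T^{a_i}(y+d_i)\to N_T^a(y+d)$ for all $y$ outside a countable set. By right continuity, $a\in\Theta(0)$. The proof of Theorem 2 gives $a=\theta$. ∎
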